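# Minimax Estimation of Conditional Quantiles in Partially Functional Log-Linear Density Models with Unknown, Outcome-Dependent Measurement Errors

Claude

*Autonomous unpublished manuscript*

*Abstract:* The corrected-loss theory of quantile regression with an error-prone functional covariate requires Gaussian errors that are independent of the response, and gives logarithmic rates. We remove both limitations by changing the model. The new model has the same first-order quantile coefficients as the linear one, but its log conditional density is linear in the covariates and nonparametric in the response. Two unbiased, conditionally independent replicates then identify every conditional quantile, without knowledge of the error distribution. Under a skewness condition, three replicates do so even if the device has an unknown bias that depends on the response. Neither number can be reduced. For bounded variables, under smoothness and moment conditions, we find the minimax rates in both settings and attain them with a closed-form estimator. If the errors are no rougher than the covariate, these are the error-free rates. In that case, under stronger conditions, estimated quantile effects of the scalar covariates are root-$n$ consistent and asymptotically normal.

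*Key words and phrases:* Differential measurement error, functional data, inverse regression, minimax rate, replicates, score matching, wearable devices.

## 1. Introduction

Obesity studies ask how a daily curve of energy expenditure affects the whole distribution of the body mass index (BMI). The curve is recorded by a wearable device on a few days, and its errors raise three difficulties. First, their distribution is unknown, and their size may depend on the curve. Second, removing them from a quantile regression is a deconvolution problem, so convergence can be very slow. Third, the accuracy of a device can depend on the BMI of its wearer (Warolin et al. (2012)), which is the response. A bias of this kind can create an association or reverse one.

Quantile regression with mismeasured scalar covariates was studied by Wei and Carroll (2009), Wang, Stefanski and Zhu (2012), and Firpo, Galvao and Song (2017). For an exactly observed curve, Kato (2012) obtained the optimal rate $n^{-(2s-1)/(\alpha+2s)}$ for the squared error of the slope. Here $\alpha$ and $s$ are the decay exponents of the covariance eigenvalues and the slope coefficients. Zhang et al. (2023) allowed a function-valued error, assumed Gaussian and independent of all other variables. Their rate is a power of $1/\log n$, and they left non-Gaussian and multiplicative errors open. Later work treats richer error models (Qin et al. (2026)) and minimax prediction in mean regression (Dang, Patil and Rinaldo (2026)). The identification theorem of Hu and Schennach (2008) permits nonclassical errors, but not errors that depend on the response given the true covariate. Such errors are usually handled by validation data (Carroll, Gail and Lubin (1993)) or by bounds (Imai and Yamamoto (2010)).

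In this study, we show that all three difficulties can be overcome if linearity is placed on the log conditional density. Let the errors have covariance decay exponent $\alpha_u\in(1,\alpha]$, and put $d=\alpha-\alpha_u$. Under the boundedness, smoothness, and moment conditions of Section 4, the minimax rate for the quantile slope is

$$n^{-(2s-1)/(\alpha+2s+d)}$$

with two unbiased replicates. With three replicates, a skewed covariate, and an unknown smooth bias that depends on the response, it is

$$n^{-(2s-1)/(\alpha+2s+2d)}.$$

When $d=0$, neither the noise nor the bias affects the rate. No validation data or instruments are used, and three days of measurements is what Zhang et al. (2023) had.

These are not results about the exactly linear quantile model. Imposed at one level, that model is not identified under our error assumptions from any fixed number of replicates (Proposition 1). Our model is also not an arbitrary substitute: it is the only one in which the first two moments of the covariate given the response satisfy a closed equation (Theorem 1(c)).

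Several ingredients are known. The model is an odds ratio model in the sense of Chen (2007), and extends that of Luo and Tsai (2012). Our two-replicate equation is the normal equation of score matching (Hyvärinen (2005); Arbel and Gretton (2018)). Corrections for parametric exponential families were given by Stefanski and Carroll (1987) and Jadhav and Ma (2018) for Gaussian errors, and by Huang and Wang (2001) for logistic regression with replicates. Corrections that need only low-order moments appear in inverse regression (Carroll and Li (1992)) and additive hazards regression (Kulich and Lin (2000)). Identification through higher cumulants goes back to Geary (1942). To our knowledge, the recovery of all conditional quantiles under outcome-dependent bias is new, as are the minimax results.

Section 2 gives the model, Section 3 the estimator, and Section 4 the theorems. Section 5 discusses their limits. All proofs are in the Supplementary Material that follows.

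## 2. Background and Notation

Let $Y\in[0,1]$ be the response and $Z\in\mathbb R^p$ the error-free covariates, without an intercept. Let $X\in L_2[0,1]$ be the latent curve, measured from its population mean, so that $\mathrm EX=0$. Write $V=(Z,X)$ and $v=(z,x)$ for elements of $\mathcal H=\mathbb R^p\times L_2[0,1]$. Denote the conditional density, distribution function, and quantile function of $Y$ by $f(y|v)$, $F(y|v)$, and $Q(\tau|v)$. The linear quantile model is

$$Q(\tau|v)=q_0(\tau)+z^T\theta(\tau)+\int_0^1\beta(t,\tau)x(t)\,dt. \tag{2.1}$$

We assume instead that

$$f(y|v)=\exp\{a(y)+\langle v,B(y)\rangle-A(v)\}, \tag{2.2}$$

where $a:[0,1]\to\mathbb R$ and $B=(B_z,b):[0,1]\to\mathcal H$ are unknown, and $A(v)$ normalizes the density. This form is preserved when $Y$ is conditioned to lie in an interval. In that sense it contains the normal linear model, also after an unknown smooth monotone transformation of the response, and the continuous generalized linear models with canonical link. Its quantiles never cross.

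Put $w_v(y)=\min\{F(y|v),\tau\}-\tau F(y|v)$ and $q=Q(\tau|v)$. For absolutely continuous $\psi$, integration by parts gives $\mathrm{Cov}\{1(Y\le q),\psi(Y)\mid v\}=-\int w_v\psi'$. Hence

$$\nabla_xQ(\tau|v)=\frac1{f(q|v)}\int_0^1w_v(y)b'(y)\,dy. \tag{2.3}$$

We define the quantile slope $\beta(\cdot,\tau)$ as this gradient at a reference point $v_0=(z_0,0)$.

To first order, (2.2) is as rich as (2.1). Let $q_0$ be the quantile function of a distribution $F_0$ with smooth positive density $f_0$ on $[0,1]$. Let $\gamma(\tau)=(\theta(\tau),\beta(\cdot,\tau))$ be smooth and vanish at $\tau=0,1$, as it must when the support is fixed. Take $a=\log f_0$ and $B=-(f_0\cdot\gamma\circ F_0)'/f_0$. Then $Q(\tau|0)=q_0(\tau)$ and $\nabla_vQ(\tau|0)=\gamma(\tau)$ for every $\tau$.

For each subject we observe $Y$, $Z$, and

$$W^r=X+g_r(Y)+U^r,\qquad r=1,\dots,R. \tag{2.4}$$

Given $(Y,V)$, the errors $U^1,\dots,U^R$ are independent with mean zero. Their distributions are unknown and may depend on $Y$, $V$, and $r$. We consider two settings:

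- the *unbiased setting*, where $R=2$ and $g_r=0$;
- the *biased setting*, where $R=3$ and the curve-valued functions $g_r$ are unknown.

The subscript $y$ denotes conditioning on $Y=y$. We write $\mu(y)=(\mu_z(y),\mu_x(y))=\mathrm E_yV$ and $\Sigma(y)=\mathrm{Cov}_y(V)$. The marginal density and distribution function of $Y$ are $f_Y$ and $F_Y$.

## 3. The Proposed Method

Given $Y=y$, the law of $V$ has density $f(y|v)/f_Y(y)$ with respect to its marginal law. The logarithmic derivative of this ratio has conditional mean zero. With $\eta=B'$, model (2.2) therefore gives

$$\partial_y\log f(y|v)=(\log f_Y)'(y)+\langle v-\mu(y),\eta(y)\rangle. \tag{3.1}$$

It follows that $\frac{d}{dy}\mathrm E_y\psi(V)=\mathrm{Cov}_y\{\psi(V),\langle V,\eta(y)\rangle\}$ for bounded $\psi$. In particular,

$$\mu'=\Sigma\eta,\qquad \Sigma'=\mathrm{Cov}_y\{(V-\mu)\otimes(V-\mu),\langle V,\eta\rangle\}. \tag{3.2}$$

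Integrating the first equation gives

$$\mu(y)=(\mathrm EZ,0)+\int_0^1J(y,u)\Sigma(u)\eta(u)\,du,\qquad J(y,u)=1(u\le y)-1+F_Y(u). \tag{3.3}$$

Both equations in (3.2) are linear in $\eta$, and products of distinct replicates estimate their coefficients. In the unbiased setting we solve the first. In the biased setting $\mu_x$ is hidden by $g_r$, but the second equation involves only central moments, which $g_r$ does not affect. We solve it together with the $Z$ rows of the first equation, and then recover $\mu$ from (3.3).

### 3.1. Implementation

For convenience, let the sample consist of $3n$ independent subjects. We use $2n$ of them to estimate $K=\mathrm E\,\mathrm{Cov}(X|Y)$ by the pairing method of Hsing and Carroll (1992). Order these subjects by $Y$ and form $n$ disjoint consecutive pairs $(i,i')$. Let $\hat K$ be the symmetric part of

$$\frac1{2n}\sum_{(i,i')}(W_i^1-W_{i'}^1)\otimes(W_i^2-W_{i'}^2).$$

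With its leading $m$ eigenpairs $(\hat\kappa_j,\hat\phi_j)$, define

$$D(v)=\big(z,\ \hat\kappa_1^{-1/2}\langle x,\hat\phi_1\rangle,\dots,\hat\kappa_m^{-1/2}\langle x,\hat\phi_m\rangle\big),\qquad D^r=D(Z,W^r).$$

The subscript $x$ selects the last $m$ coordinates. All remaining steps use the other $n$ subjects.

Fix an integer $\ell$. Let $p_0,\dots,p_\ell$ be the orthonormal polynomials for the weight $t^2(1-t)^2$ on $[0,1]$. For a bandwidth $h$, put

$$k(t,y)=1_{[0,1]}(t)\,t^2(1-t)^2\sum_{j=0}^{\ell}p_j(t)p_j(y),\qquad k_h(y,u)=\frac1hk\Big(y+\frac{u-y}h,\,y\Big).$$

Let $\hat f_Y(y)=n^{-1}\sum_ik_h(y,Y_i)$, and let $\hat{\mathrm E}_y$ be the average with weights $k_h(y,Y_i)/\{n\hat f_Y(y)\}$. Write $\tilde D^r=D^r-\hat{\mathrm E}_yD^r$. Define the vector $\hat\Phi=D^1$ if $R=2$, and $\hat\Phi=(Z,\tilde D_x^1\otimes\tilde D_x^2)$ if $R=3$. Compute

$$\hat N=\hat{\mathrm E}_y\hat\Phi,\quad \hat G=\hat{\mathrm E}_y\{\hat\Phi(\tilde D^R)^T\},\quad \hat\Sigma=\hat{\mathrm E}_y\{\tilde D^1(\tilde D^2)^T\},\quad \hat\eta=\hat G^+\hat N',$$

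where $G^+=(G^TG)^{-1}G^T$. Obtain $\hat\mu$ from (3.3), using $\hat\Sigma\hat\eta$, the sample mean of $Z$, and the empirical distribution function $\hat F_Y$. Finally, set

$$\hat f(y|v)\ \propto\ \hat f_Y(y)\exp\int_0^y\{D(v)-\hat\mu(u)\}^T\hat\eta(u)\,du. \tag{3.4}$$

If a step is undefined or $\hat f_Y$ is not positive, take $\hat f\equiv1$. The fitted density has the form (2.2). Its quantile function and quantile slope are our estimators $\hat Q$ and $\hat\beta$.

## 4. Theoretical Properties

We begin with identification, which needs few conditions.

**Theorem 1.** *For (a) and (b), assume (2.2) and (2.4), with $V$ bounded, $a$ and $B$ continuously differentiable, and $\mathrm E\prod_r(1+\|U^r\|)<\infty$.*

*(a) In the unbiased setting, if $\mathrm{Cov}(V)$ is injective, the law of the observations determines $f(y|v)$ for all $y$ and $v$.*

*(b) In the biased setting, let the $g_r$ be arbitrary measurable functions. Suppose that, for a dense set of $y$, no $\gamma\neq0$ makes $\langle V,\gamma\rangle$ uncorrelated with both $Z$ and $(X-\mu_x(y))\otimes(X-\mu_x(y))$ given $Y=y$. Then the law of the observations determines $f$, and determines each $g_r$ almost everywhere.*

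*(c) Conversely, let $f(y|v)$ be any positive conditional density, differentiable in $y$, with $v$ in a convex set. Suppose that, for each $y$, $\mu'(y)$ is a function of $(\mu(y),\Sigma(y))$ alone as the law of $V$ ranges over finitely supported distributions. Then $\partial_y\log f(y|v)$ is affine in $v$.*

For the rates, let $(\kappa_j,\phi_j)$ be a complete eigensystem of $K$. For $\gamma=(\gamma_z,\gamma_x)\in\mathcal H$ and $x\in L_2[0,1]$, put

$$\|\gamma\|_*^2=|\gamma_z|^2+\langle\gamma_x,K\gamma_x\rangle,\qquad \|x\|_u^2=\sum_jj^{-\alpha_u}\langle x,\phi_j\rangle^2.$$

Fix $C_0$ and $1<\alpha_u\le\alpha$, and let $d=\alpha-\alpha_u$. We use the following assumptions, of which the last two apply only in the biased setting.

**(A1)** $\|V\|\le C_0$. The functions $a$ and $B$ and their first $\ell$ derivatives are continuous and bounded in norm by $C_0$.

**(A2)** $C_0^{-1}j^{-\alpha}\le\kappa_j\le C_0j^{-\alpha}$ and $\kappa_j-\kappa_{j+1}\ge C_0^{-1}j^{-\alpha-1}$. For all $\gamma$, $\mathrm{Var}\langle V,\gamma\rangle\ge C_0^{-1}\|\gamma\|_*^2$ and $\mathrm E\langle V,\gamma\rangle^{2R}\le C_0\|\gamma\|_*^{2R}$.

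**(A3)** $\sup_y|\langle b'(y),\phi_j\rangle|\le C_0j^{-s}$, where $s>(\alpha+R)/2$.

**(A4)** For all $x$, the variance $\Gamma_r(x)=\mathrm E(\langle U^r,x\rangle^2|Y,V)$ satisfies $\Gamma_r(x)\le C_0\|x\|^2$ and $\mathrm E\{\Gamma_r(x)^R|Y\}\le C_0\|x\|_u^{2R}$.

**(A5)** Each $g_r$ has $\ell$ continuous derivatives, and $\Gamma_r(x)+\sum_{k=0}^{\ell}\langle g_r^{(k)}(y),x\rangle^2\le C_0\|x\|_u^2$ for all $x$ and $y$.

**(A6)** Let $\chi_j=\kappa_j^{-1/2}\langle X-\mu_x(y),\phi_j\rangle$. For all $y$ and all finite arrays $(A_{jk})$, $\mathrm{Var}_y(\sum A_{jk}\chi_j\chi_k)\le C_0\sum A_{jk}^2$. For all $y$, $m$, and $\gamma\in\mathbb R^p\times\mathrm{span}(\phi_1,\dots,\phi_m)$,

$$|\mathrm{Cov}_y(Z,\langle V,\gamma\rangle)|^2+\sum_{j,k\le m}\mathrm{Cov}_y(\chi_j\chi_k,\langle V,\gamma\rangle)^2\ge C_0^{-1}\|\gamma\|_*^2.$$

The decay conditions in (A2) and (A3) follow Hall and Horowitz (2007). For $R=2$, the restriction on $s$ is that of Zhang et al. (2023). Assumption (A4) concerns only conditional variances. It holds with $d=0$ if $\Gamma_r(x)$ is at most a constant multiple of $\langle x,Kx\rangle$. It also holds with $d=0$ for the multiplicative error $U^r=\epsilon_rX$, where the scalar $\epsilon_r$ has bounded conditional variance.

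Assumption (A6) is the skewness condition. It holds, for example, if given $Y$ the scores are independent of each other and of $Z$, with skewness bounded away from zero.

Let $\mathcal P_R$ be the class of models satisfying these assumptions, and put

$$\nu=\alpha+2s+(R-1)d,\qquad \zeta=\min\{\alpha+1,\ (\alpha+2s+1)/2-R-d\}.$$

By (A3), $\zeta>0$. Fix $\tau\in(0,1)$ and $|z_0|\le C_0$, and let $P_V$ be the law of $V$.

**Theorem 2.** *Let $R\in\{2,3\}$ and $\ell\ge3\nu/\zeta-2$. Take $m\asymp n^{1/\nu}$ and $h\asymp m^{-\zeta/3}$. Then, uniformly over $\mathcal P_R$,*

$$\int_0^1\{\hat\beta(t,\tau)-\beta(t,\tau)\}^2dt=O_p\big(n^{-(2s-1)/\nu}\big),$$

$$\int\{\hat Q(\tau|v)-Q(\tau|v)\}^2dP_V(v)=O_p\big(n^{-(\alpha+2s-1)/\nu}\big).$$

**Theorem 3.** *Let $C_0$ be sufficiently large. There is $c>0$ such that, for large $n$, either loss in Theorem 2, and any estimator, some model in $\mathcal P_R$ makes the loss at least $c$ times the stated rate with probability at least $1/7$. This holds even if the $U^r$ are Gaussian, independent of $(Y,V)$, and of known covariance. If $d=0$, it also holds when $X$ is observed in place of the replicates.*

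**Remark 1.** The minimax rate is therefore the error-free rate exactly when $d=0$. Otherwise, outcome-dependent bias doubles the penalty $d$ in the exponent. In both settings, knowing the error distribution does not improve the rate.

Root-$n$ estimation of the effects of $Z$ requires undersmoothing and further moments.

**Theorem 4.** *Consider a model in $\mathcal P_R$ with $d=0$. Suppose also that $\mathrm E\langle V,\gamma\rangle^{4R}\le C_0\|\gamma\|_*^{4R}$ and $\mathrm E(\langle U^r,x\rangle^{4R}|Y)\le C_0\|x\|_u^{4R}$. Let $m$ and $1/h$ grow as powers of $n$, with*

$$n=o(m^{\alpha+2s-1}),\qquad m^{\alpha+1}+m^Rh^{-3}=o(n^{1/2}),\qquad nh^{\ell+2}=O(1).$$

*Fix finitely many $\tau_k\in(0,1)$ and $|z_k|\le C_0$. Given the first $2n$ subjects, the law of the vector with entries $\sqrt n\{\hat Q(\tau_k|z_k,0)-Q(\tau_k|z_k,0)\}$ is within bounded Lipschitz distance $o_p(1)$ of $N(0,\Omega_n)$, where $\Omega_n=O_p(1)$.*

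**Remark 2.** Such $m$ and $h$ exist if $\alpha+2s-1>2\max(R,\alpha+1)$ and $\ell$ is large enough. Contrasts of these entries include the quantile effect of a treatment at the mean activity curve.

The last result shows what cannot be dispensed with.

**Proposition 1.** *Let $C_0$ be sufficiently large.*

*(a) Two models in $\mathcal P_2$ have different slopes and the same law of $(Y,Z,W^1)$.*

*(b) Two models in $\mathcal P_3$ have opposite nonzero slopes and the same law of $(Y,Z,W^1,W^2)$.*

*(c) For any fixed $R$, the slope in (2.1), imposed at one level $\tau$, is not identified from $R$ unbiased, conditionally independent replicates. This holds even for a bounded scalar $X$ and smooth positive conditional densities on $\mathbb R$.*

## 5. Discussion

In model (2.2), the conditional distribution is determined by how two or three moments of the covariate change with the response. Replicates give these moments directly, so no deconvolution is needed. The proofs use only the Hilbert space structure of $X$, and thus apply to several stacked curves that jointly satisfy the assumptions.

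The unbiased procedure keeps a meaning if (2.2) fails. For any smooth model with finite-dimensional $V$, $\Sigma^{-1}\mu'$ is the least squares coefficient of $\partial_y\log f(y|V)$ on $V$ given $Y=y$, and measurement error does not change this target. The correction for outcome-dependent bias has no such protection. It relies on both (2.2) and skewness.

We have not minimized the smoothness order $\ell$. Unbounded responses, data-driven tuning, estimation of $\Omega_n$, and finite-sample performance are not studied here.

## Supplementary Material

Constants in $\lesssim$ depend only on the fixed parameters. Vectors and tensors carry the Euclidean norm $|\cdot|$, and $\|\cdot\|_2$ is the $L_2$ norm in $y$. For $v$ in a bounded set, $f(y|v)$ is bounded above and away from zero. The conditional laws of $V$ and its marginal law therefore have bounded density ratios with respect to one another. We call this *comparability*.

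### S1. Proof of Theorem 1

Boundedness justifies the differentiations in Section 3. By conditional independence, $\Sigma(y)$ is the cross-covariance of $(Z,W^1)$ and $(Z,W^2)$ given $Y=y$. When $R=3$, the third central moment of $V$ is likewise the mixed central moment of the three replicates. These functions are continuous, and so are identified at every $y$.

In (a), $\mu$ is also identified, and $\Sigma(y)$ is injective by comparability. Hence (3.2) determines $\eta$. In (b), the equations for $\mu_z'$ and $\Sigma'$ determine $\eta$ on a dense set, and hence everywhere. Then (3.3) gives $\mu$, and $g_r=\mathrm E_yW^r-\mu_x$. In both cases, (3.1) gives $f$.

For (c), fix $y$ and put $\psi(v)=\partial_y\log f(y|v)$, so that $\mu'=\mathrm{Cov}_y\{V,\psi(V)\}$. Since $f>0$, every finitely supported law can occur as the conditional law of $V$. Take four points on a segment parametrized by $t$. Let $\delta$ be the signed measure that gives their third divided difference, which annihilates $1$, $t$, and $t^2$.

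Let $\pi$ be a law with positive mass at the four points and mean $\bar t$. Adding a small multiple of $\delta$ to $\pi$ preserves its mean and variance. The hypothesis gives $\int(t-\bar t)\psi\,d\delta=0$. Varying $\bar t$ gives $\int\psi\,d\delta=\int t\psi\,d\delta=0$. Thus both $\psi$ and $t\psi$ are polynomials of degree at most two, so $\psi$ is affine on every segment. ∎

### S2. Technical lemmas

Let $\hat P$ be the projection on $\hat\phi_1,\dots,\hat\phi_m$, and put $b_\perp(y)=(I-\hat P)b'(y)$. Define $\eta^\circ(y)\in\mathbb R^{p+m}$ by

$$\langle v,\eta(y)\rangle=D(v)^T\eta^\circ(y)+\langle x,b_\perp(y)\rangle.$$

Write $D=D(V)$, with conditional mean $\mu_D$ and covariance $\Sigma_D$. Let $\Phi=D$ if $R=2$, and $\Phi=(Z,(D-\mu_D)_x\otimes(D-\mu_D)_x)$ if $R=3$. Put $N=\mathrm E_y\Phi$, $G=\mathrm{Cov}_y(\Phi,D)$, and $a_m=m^{(1-\alpha-2s)/2}$.

**Lemma 1.** *Let $m$ grow as a power of $n$, with $m^{\alpha+1}=o(n^{1/2})$. There is a sequence $\bar a=a_m+o(n^{-1/2})$ such that the following hold for all $y$, with probability tending to one uniformly over $\mathcal P_R$.*

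*(i) If $D(v)^Te=\langle v,\gamma\rangle$ for all $v$, then $\|\gamma\|_*\asymp|e|$, $\|\gamma\|\lesssim m^{\alpha/2}|e|$, and $\|\gamma_x\|_u\lesssim m^{d/2}|e|$.*

*(ii) $\|K^{1/2}b_\perp\|+m^{-\alpha/2}\|b_\perp\|\lesssim\bar a$.*

*(iii) The matrices $\mathrm{Cov}_y(\Phi),\Sigma_D,\Sigma_D',G,G',G^+$ have bounded operator norms, and the vectors $\mu_D,\mu_D',N',\eta^\circ$ are bounded. Moreover, $|N'-G\eta^\circ|+|\mu_D'-\Sigma_D\eta^\circ|\lesssim\bar a$.*

*Proof.* Given the responses, the summands of $\hat K$ are independent, with bounded second moments in Hilbert–Schmidt norm. This uses (A4) and $\alpha_u>1$. The functions $\mathrm E_yW^r$ are Lipschitz, and the squared gaps within pairs sum to at most one. The conditional mean of $\hat K$ is therefore $(2n)^{-1}\sum_i\mathrm{Cov}(X|Y_i)+O(1/n)$. Hence $\mathrm E\|\hat K-K\|^2\lesssim1/n$. We work on the event

$$\delta_n:=\|\hat K-K\|\le n^{-1/2}\log n,$$

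on which $\delta_n=o(m^{-\alpha-1})$.

(i) Let $\Xi$ be the $m\times\infty$ matrix with entries $\hat\kappa_j^{-1/2}\kappa_k^{1/2}\langle\hat\phi_j,\phi_k\rangle$, so that $(D-\mu_D)_x=\Xi\chi$. We have $\hat\kappa_m\asymp m^{-\alpha}$ and $\|\Xi\Xi^T-I\|\le\delta_n/\hat\kappa_m=o(1)$. This proves the first two claims. The third follows from them by Hölder's inequality.

(ii) For a small $c>0$ and $j\le cm$, we have $\kappa_j-\hat K\succeq\kappa_j/2$ on the range of $I-\hat P$. Since $(\kappa_j-\hat K)\phi_j=(K-\hat K)\phi_j$, it follows that $\|(I-\hat P)\phi_j\|\le2\delta_n/\kappa_j$. Thus

$$\|b_\perp\|\lesssim\delta_n\sum_{j\le m}j^{\alpha-s}+m^{1/2-s}.$$

The sum is smaller than $m^{\alpha/2}$ by a power of $m$, because $s>\alpha/2+1$. Also, $\|K^{1/2}b_\perp\|^2\le(\kappa_{m+1}+2\delta_n)\|b_\perp\|^2$. This proves (ii).

(iii) The bounds on $\mu_D$, $\Sigma_D$, $\eta^\circ$, and $\mathrm{Cov}_y(\Phi)$ follow from (i), (A2), and comparability. For $R=3$ we also apply (A6) to arrays $\Xi^TA\Xi$, which is allowed by Fatou's lemma. The Cauchy–Schwarz inequality then bounds $G$.

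By Section 3, $N'=\mathrm{Cov}_y(\Phi,\langle V,\eta\rangle)$ and $\mu_D'=\mathrm{Cov}_y(D,\langle V,\eta\rangle)$. These are bounded, and (ii) gives the two approximation bounds. Differentiating $\Sigma_D$ or $G$ inserts the bounded factor $\langle V-\mu,\eta\rangle$. For $R=3$, it also adds terms that are tensor products of blocks of $\mu_D'$ and $\Sigma_D$. Both derivatives are therefore bounded.

For $R=2$, $G=\Sigma_D$ has a bounded inverse by (A2). For $R=3$, the Davis–Kahan inequality shows that the block of $\Xi$ with $k>m$ has operator norm $O(\delta_nm^{\alpha+1})=o(1)$. Hence $\|\Xi-(O,0)\|=o(1)$ for some orthogonal matrix $O$. By the first part of (A6), $G$ is then within $o(1)$ in operator norm of a rotation of the corresponding matrix built from $\phi_1,\dots,\phi_m$. The second part of (A6) bounds the smallest singular value of that matrix from below. ∎

From now on we condition on a first subsample for which Lemma 1 holds. Put

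$$\lambda^2=m^{1+d},\qquad \varepsilon^2=\frac{1}{nh^3},\qquad \sigma_n^2=\frac{m^{(R-1)d}}n,\qquad \varrho=\bar a+\lambda^{2R}\varepsilon^2.$$

We assume that $\varrho\to0$ and $nh^{\ell+2}=O(1)$. For a function $\xi(y)$ of one observation and of $y$, define

$$(L\xi)(y)=\frac1{nf_Y(y)}\sum_i\big[k_h(y,Y_i)\xi_i(y)-\mathrm E\{k_h(y,Y)\xi(y)\}\big].$$

Let $S^r=D^r-\mathrm E_yD^r$ and $\xi_\Sigma=S^1(S^2)^T-\Sigma_D$. If $R=2$, let $\xi_N=S^1$ and $\xi_G=\xi_\Sigma$. If $R=3$, let $\xi_N=(Z,S_x^1\otimes S_x^2)-N$, and define the matrix $\xi_G$ by

$$\xi_Ge=\xi_N\,(S^3)^Te-Ge-\big(0,\ S_x^1\otimes(\Sigma_De)_x+(\Sigma_De)_x\otimes S_x^2\big).$$

These are the usual influence functions of means and of second and third central moments.

**Lemma 2.** *(i) In the norm $\|\psi\|_2+\|\psi'\|_2$, the differences $\hat N-N$, $\hat G-G$, $\hat\Sigma-\Sigma_D$, and $\log(\hat f_Y/f_Y)$ equal $L\xi_N$, $L\xi_G$, $L\xi_\Sigma$, and $L1$, up to $O_p(\lambda^R\varepsilon^2)$. These linear terms are $O_p(\lambda^R\varepsilon)$.*

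*(ii) Let $\xi$ be any of $\xi_N$, $\partial_y\xi_N$, $\xi_G\eta^\circ$, and $\xi_\Sigma\eta^\circ$. For all unit vectors $e$ and all $y$, $\mathrm E[\{e^T\xi(y)\}^2\mid Y]\lesssim m^{(R-1)d}$.*

*Proof.* (i) For $I\subset\{1,\dots,R\}$, conditional independence gives

$$M_I(y):=f_Y(y)\,\mathrm E_y\bigotimes_{r\in I}\frac{D^r}\lambda=\mathrm E\Big[f(y|V)\bigotimes_{r\in I}\frac{D+D(0,g_r(y))}\lambda\Big].$$

The error distribution does not appear on the right. By (A1), (A2), (A5), and Lemma 1(i), $M_I$ and its first $\ell$ derivatives are bounded. Given $Y$, the variable $\mathrm E(|D^r|^2|Y,V)$ has $L_R$ norm $O(\lambda^2)$, by (A2) and (A4). By Hölder's inequality, $\bigotimes_{r\in I}(D^r/\lambda)$ therefore has bounded second moment given $Y$.

Let $\hat M_I=n^{-1}\sum_ik_h(\cdot,Y_i)\bigotimes_{r\in I}(D_i^r/\lambda)$. The kernel satisfies

$$|k_h|+h|\partial_yk_h|\lesssim h^{-1}1(|u-y|\le h), \tag{S.1}$$

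so $\hat M_I-\mathrm E\hat M_I=O_p(\varepsilon)$ in the stated norm. Also, $\mathrm E\hat M_I(y)=\int_0^1k(t,y)M_I(y+h(t-y))\,dt$. For polynomials $P$ of degree at most $\ell$, we have $\int k(t,y)P(t)dt=P(y)$ and $\int\partial_yk(t,y)P(t)dt=P'(y)$. Taylor's formula shows that the bias is $O(h^{\ell-1})=O(\varepsilon^2)$ in the same norm.

Each block of $\hat N$, $\hat G$, and $\hat\Sigma$ is $\lambda^k$, for some $k\le R$, times a fixed tensor polynomial in the ratios $\hat M_I/\hat M_\emptyset$. The norm dominates the supremum norm and is submultiplicative for tensor products, up to constants free of the dimension. Since $M_\emptyset=f_Y$ is bounded below, a second-order expansion proves (i).

(ii) Write $S^r=D-\mu_D(y)+u^r$, where $u^r=D(0,\,g_r(Y)-g_r(y)+U^r)$. The $u^r$ are independent given $(Y,V)$. Their second moment matrices are $\preceq Cm^dI$ given $Y$, and for $R=3$ also given $(Y,V)$. This proves the claim for $\xi_N$ when $R=2$.

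When $R=3$, take a matrix $A$ with $|A|=1$ and expand $(S_x^1)^TAS_x^2$. The error-free term, centered by its mean given $Y=y$, has bounded second moment by Lemma 1(iii) and comparability. The two mixed terms have second moment $O(m^d)$, and the last has second moment $O(m^{2d})$. Next,

$$\partial_y\xi_N=-N'-\big(0,\ (\mathrm E_yD_x^1)'\otimes S_x^2+S_x^1\otimes(\mathrm E_yD_x^2)'\big),$$

where $|(\mathrm E_yD^r)'|\lesssim m^{d/2}$. For $R=2$, only $-N'$ remains. This gives the claim for $\partial_y\xi_N$.

Finally, $\mathrm E[\{(S^r)^T\eta^\circ\}^2|Y,V]\lesssim1$, because $V$, $g_r$, and $\hat Pb'$ are bounded and $\Gamma_r(x)\le C_0\|x\|^2$. The claims for $\xi_G\eta^\circ$ and $\xi_\Sigma\eta^\circ$ follow by conditional independence. ∎

**Lemma 3.** *Let $\Delta_v=\partial_y\log\{\hat f(y|v)/f(y|v)\}$, and define $\Lambda=G^+\{(L\xi_N)'-L(\xi_G\eta^\circ)\}$.*

*(i) $\|\hat\eta-\eta^\circ-\Lambda\|_2=O_p(\varrho)$ and $\|\hat\eta-\eta^\circ\|_2+\|\Delta_0\|_2=O_p(\varrho^{1/2})$. Moreover,*

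$$\Delta_v=\Delta_0+D(v)^T(\hat\eta-\eta^\circ)-\langle x,b_\perp\rangle. \tag{S.2}$$

*(ii) If a nonrandom vector function $\psi$ vanishes at $0$ and $1$ and has Lipschitz constant at most one, then $\mathrm E(\int\psi^T\Lambda)^2\lesssim\sigma_n^2$.*

*(iii) We have $\Delta_v=\Lambda_v+e_0+D(v)^Te_1-\langle x,b_\perp\rangle$, where $e_0$ and $e_1$ do not depend on $v$ and $\|e_0\|_2+\|e_1\|_2=O_p(\varrho)$. Here $\Lambda_v$ is a centered sample mean, and for $\|v\|\le C_0$,*

$$\mathrm E\Big(\int w_v\Lambda_v\Big)^2+h^3\,\mathrm E\|\Lambda_v\|_2^2\lesssim(1+|D(v)|^2)\,\sigma_n^2.$$

*Proof.* We have $\hat\eta-\eta^\circ=\hat G^+(\hat N'-\hat G\eta^\circ)$. By Lemmas 1 and 2, $\hat G^+-G^+=O_p(\lambda^R\varepsilon)$ uniformly in $y$. In $L_2$,

$$\hat N'-\hat G\eta^\circ=(L\xi_N)'-L(\xi_G\eta^\circ)+O_p(\bar a+\lambda^R\varepsilon^2).$$

Multiplying gives the two claims about $\hat\eta$. Substitution in (3.3) gives $\hat\mu-\mu_D=\Lambda_\mu+O_p(\varrho)=O_p(\varrho^{1/2})$ uniformly in $y$, where

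$$\Lambda_\mu(y)=(\bar Z-\mathrm EZ,0)+\int J(y,u)\{L(\xi_\Sigma\eta^\circ)+\Sigma_D\Lambda\}(u)\,du+\int(\hat F_Y-F_Y)\Sigma_D\eta^\circ.$$

Now subtract (3.1) from the logarithmic derivative of (3.4). By comparability, $|\langle\mu_x,b_\perp\rangle|\lesssim\bar a$. This gives the rest of (i), and the decomposition in (iii) with

$$\Lambda_v=(L1)'+\{D(v)-\mu_D\}^T\Lambda-(\eta^\circ)^T\Lambda_\mu.$$

For (ii), put $\tilde\psi=(G^+)^T\psi$. By Lemma 1(iii), $\tilde\psi$ and $\tilde\psi'$ are bounded. Integration by parts gives

$$\int\psi^T\Lambda=-\int(\tilde\psi')^TL\xi_N-\int\tilde\psi^TL(\xi_G\eta^\circ).$$

By (S.1), $\sup_u\int|k_h(y,u)|dy\lesssim1$. Minkowski's inequality given $Y$, together with Lemma 2(ii), bounds the variance of each summand by $Cm^{(R-1)d}$. This proves (ii).

For the variance of $\int w_v\Lambda_v$, note that $\Lambda$ is integrated against the two functions

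$$w_v(u)\{D(v)-\mu_D(u)\}\qquad\text{and}\qquad\Sigma_D(u)\int w_v(y)J(y,u)\eta^\circ(y)\,dy.$$

Both vanish at $u=0,1$ and have Lipschitz constant $O(1+|D(v)|)$, so (ii) applies. The terms in $(L1)'$ and $L(\xi_\Sigma\eta^\circ)$ are bounded by the same argument. The other two terms are means of bounded variables.

Lastly, (S.1) and Lemma 2(ii) give $\mathrm E\{e^T\Lambda(y)\}^2\lesssim h^{-3}\sigma_n^2$ for each $y$ and each unit vector $e$. The same bound holds for $(L1)'$ and, by Minkowski's inequality, for $e^T\Lambda_\mu(y)$. This gives the bound on $\mathrm E\|\Lambda_v\|_2^2$. ∎

### S3. Proofs of Theorems 2 and 4

We have $\hat f(y|v)\propto f(y|v)\exp\int_0^y\Delta_v$. Suppose that $\|v\|\le C_0$ and $\|\Delta_v\|_2\le1$. Then $\log(\hat f/f)=O(\|\Delta_v\|_2)$ uniformly in $y$. At $q=Q(\tau|v)$, expanding the exponential gives $\hat F(q|v)-\tau=-\int w_v\Delta_v+O(\|\Delta_v\|_2^2)$. Since $f(\cdot|v)$ is Lipschitz and bounded below,

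$$\hat Q(\tau|v)-Q(\tau|v)=\frac1{f(q|v)}\int w_v\Delta_v+O(\|\Delta_v\|_2^2). \tag{S.3}$$

*Proof of Theorem 2.* Lemma 1 applies because $\nu>2\alpha+2$. The condition on $\ell$ gives $nh^{\ell+2}=O(1)$. Furthermore,

$$m\sigma_n^2\asymp a_m^2,\qquad \lambda^{2R}\varepsilon^2\asymp m^{R+d+\zeta-\alpha-2s}\lesssim a_m,\qquad m^\alpha a_m\to0.$$

In particular, $\varrho\lesssim a_m$.

Since $|D(v)|\lesssim m^{\alpha/2}$, (S.2) gives $\sup_{\|v\|\le C_0}\|\Delta_v\|_2=O_p(m^{\alpha/2}a_m^{1/2})=o_p(1)$. Thus (S.3) holds for all such $v$, with probability tending to one. By (S.2), the moment bound in (A2), and Minkowski's inequality, $\int\|\Delta_v\|_2^4\,dP_V=O_p(\varrho^2)$. By Lemma 3(iii), $\mathrm E|D|^2\lesssim m$, and $\mathrm E(DD^T)\preceq CI$,

$$\int\Big(\int w_v\Delta_v\Big)^2dP_V=O_p(m\sigma_n^2+\varrho^2).$$

The loss for $Q$ is therefore $O_p(a_m^2)$, which is the second claim.

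For the slope, apply (2.3) to both $f$ and $\hat f$ at $v_0$. This gives $\beta=\int\bar w\,b'$ and $\hat\beta=\int\hat w\,\hat b'$, where $\bar w=w_{v_0}/f(q|v_0)$, $\hat w$ is its fitted version, and $\hat b'=\sum_j\hat\eta_{p+j}\hat\kappa_j^{-1/2}\hat\phi_j$. Since $|D(v_0)|\le C_0$ and $\zeta\le\alpha+1$, Lemma 3(iii) gives

$$\|\hat w-\bar w\|_\infty\lesssim\|\Delta_{v_0}\|_2=O_p(\varrho+h^{-3/2}\sigma_n)=O_p(m^{\alpha/2}a_m).$$

Also, $\int\|\hat b'\|\lesssim1+m^{\alpha/2}\|\hat\eta-\eta^\circ\|_2=O_p(1)$. Applying Lemma 3(ii) to each coordinate gives

$$\Big\|\int\bar w(\hat b'-b')\Big\|\lesssim m^{\alpha/2}\Big\{\Big|\int\bar w(\hat\eta-\eta^\circ)\Big|+\bar a\Big\}=O_p\{m^{\alpha/2}(m^{1/2}\sigma_n+\varrho)\}.$$

Hence $\|\hat\beta-\beta\|^2=O_p(m^\alpha a_m^2)=O_p(m^{1-2s})$. All bounds are uniform over $\mathcal P_R$. ∎

*Proof of Theorem 4.* Now $\varrho=o(n^{-1/2})$ and $\sigma_n^2=1/n$. At $v=(z_k,0)$, (S.2) gives $\|\Delta_v\|_2^2=O_p(\varrho)$. By (S.3) and Lemma 3(iii), the estimation error is

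$$f(q|v)^{-1}\int w_v\Lambda_v+o_p(n^{-1/2}).$$

The leading term is a mean of independent, identically distributed centered variables with bounded variance. After the integration by parts in Lemma 3, each summand is bounded before centering by $C\prod_r(\lambda+|D^r|)$. Its fourth moment is therefore $O(m^{2R})=o(n)$. Lyapunov's theorem, applied along subsequences on which the covariance matrix converges, completes the proof. ∎

### S4. Proof of Theorem 3

Let $\pi_0$ give probabilities $4/5$ and $1/5$ to the points $-1/2$ and $2$. It has mean zero, variance one, and third moment $3/2$. For small $|u|$, the law $d\pi_u(\xi)=(1+u\xi)\,d\pi_0(\xi)$ has mean $u$. It is an exponential tilt of $\pi_0$, with parameter

$$t(u)=\frac25\log\frac{1+2u}{1-u/2},\qquad t'(0)=1.$$

*The models.* Take $m=\lceil n^{1/\nu}\rceil$ and $\delta=c_1m^{-s-\alpha/2}$. Let $\omega_j\in\{0,1\}$ for $m<j\le2m$, and $\omega_j=0$ otherwise. Put $u_j(y)=\delta\omega_j(y-1/2)$.

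Let $Y$ be uniform. Given $Y=y$, let the $X_j\sim\pi_{u_j(y)}$ be independent, and set $X=\sum_jj^{-\alpha/2}X_j\phi_j$ for a fixed orthonormal basis. Let $Z$ be an independent vector of random signs. Let the $U^r$ be independent of these variables and Gaussian, with covariance $\sum_jj^{-\alpha_u}\phi_j\otimes\phi_j$. If $R=3$, take $g_r=-\mu_x$.

By Bayes' formula, (2.2) holds with $b(y)=\sum_jj^{\alpha/2}t(u_j(y))\phi_j$. We have $\mathrm EX=0$, $m\delta\to0$, and $\kappa_j=j^{-\alpha}(1-\omega_j\delta^2/12)$. Given $Y$, the scores are bounded and independent, with skewness near $3/2$. All these models therefore lie in $\mathcal P_R$ when $C_0$ and $n$ are large.

*Neighboring models.* Suppose that two models differ only in $\omega_j$. Given $Y$, their observations differ in law only in the $j$th coordinate. After scaling by $j^{\alpha/2}$, the average of the replicates in this coordinate is sufficient. It has the law of $\vartheta+N(0,\sigma^2)$, where $\sigma^2=j^d/R$. Here $\vartheta=X_j$ if $R=2$, and $\vartheta=X_j-u_j(Y)$ if $R=3$.

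The $k$th moments of $\vartheta$ under the two models differ by some $d_k$ with $|d_k|\le C^k\delta$, and $d_k=0$ for $k<R-1$. When $\omega_j=0$, Jensen's inequality bounds the mixture density below by $e^{-1/(2\sigma^2)}$ times the $N(0,\sigma^2)$ density. A Hermite expansion, as in Cai and Low (2011), then gives

$$\chi^2\le e^{1/(2\sigma^2)}\sum_{k\ge R-1}\frac{d_k^2}{k!\,\sigma^{2k}}\lesssim\delta^2m^{-(R-1)d}\le\frac{c_1^2}n.$$

If $X$ is observed instead, then $\chi^2\le\delta^2$, which gives the same bound when $d=0$.

For small $c_1$, neighboring sample laws are thus within total variation distance $1/2$. Assouad's lemma (Tsybakov (2009), Theorem 2.12) states that any estimator of $\omega$ then makes at least $m/4$ errors in expectation, for some $\omega$. As it makes at most $m$ errors, it makes at least $m/8$ with probability at least $1/7$.

*Separation.* By (2.3), the $j$th coefficient of $\nabla_xQ(\tau|v)$ is zero if $\omega_j=0$. It is at least $cm^{-s}$ if $\omega_j=1$, for all $\|v\|\le C_0$. Thresholding the coefficients of any slope estimator at $cm^{-s}/2$ gives an estimator of $\omega$. Each of its errors contributes at least $c^2m^{-2s}/4$ to the loss. This gives the lower bound of order $m^{1-2s}$.

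For the second loss, let $P_0$ be the law of $V$ when $\omega=0$. Since $m\delta\to0$, we have $P_V\ge P_0/2$ for every $\omega$. The $X_j$ are independent and orthonormal under $P_0$. The coefficient $\int Q(\tau|v)X_j\,dP_0$ is zero if $\omega_j=0$. By the gradient bound, it is at least $c'\delta$ if $\omega_j=1$. Bessel's inequality and thresholding give the lower bound of order $m\delta^2\asymp m^{1-\alpha-2s}$. ∎

### S5. Proof of Proposition 1

For (a) and (b), use the law of $(Y,V)$ in S4 with $u_1(y)=\delta(y-1/2)$, for a small fixed $\delta$, and with all other $u_j=0$. Observe the coordinates $j\ge2$ exactly. In the first coordinate, let each replicate take the values $\pm4$, with the conditional mean $\vartheta$ required by (2.4). The law of $k$ such replicates given $Y$ depends only on the first $k$ conditional moments of $\vartheta$.

(a) Here $\vartheta=X_1$. Replace $X_1$ by twice a variable with conditional law $\pi_{u_1/2}$. The conditional mean is unchanged, but the first coefficient of $b$ changes from $t(u_1)$ to $t(u_1/2)/2$. The ratio of the two slopes tends to four as $\delta\to0$.

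(b) Take $g_r=-\mu_x$, so that $\vartheta=X_1-u_1(Y)$. Changing the signs of $X_1$ and $g_r$ changes $\vartheta$ to $-\vartheta$. This preserves its first two conditional moments and reverses the slope.

(c) Let $X$ be uniform on $R+2$ equally spaced points $x_i$ from $-1$ to $1$. Let the replicates take the values $\pm1$, with mean $X$ given $(X,Y)$. The probability of each pattern of replicates is a polynomial in $X$ of degree at most $R$. Let $c_i\ne0$ be the divided difference weights, which annihilate these polynomials. Let $H$ be a normal distribution function with $H(0)=\tau$. The law of the observations under

$$F(y|x_i)=H(y-x_i)+c_i\psi(y)$$

does not depend on $\psi$. For $\psi=0$, the slope is one. For $\beta$ near one, choose a smooth $\psi$ supported in $[-2,2]$ with $c_i\psi(\beta x_i)=\tau-H((\beta-1)x_i)$ for all $i$. This can be done with $\|\psi'\|_\infty\to0$ as $\beta\to1$. The densities are then positive, and the $\tau$th conditional quantile is $\beta x_i$. ∎
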